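# A Short Proof for Online Prediction under Submodular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suehiro, Hatano, Kijima, Takimoto and Nagano showed that, for a cardinality-based submodular function, the Euclidean projection onto the base polyhedron, the entropic projection, and a decomposition of any point of the polyhedron can each be computed in $O(n^2)$ time. We derive all three results from one averaging property of $n$ particles moving on a line. For arbitrary submodular functions, we obtain their two announced regret bounds with one greedy step per trial, without submodular function minimization.

## 1 Introduction

Sets of $k$ experts, rankings and spanning trees can all be encoded as extreme points of the base polyhedron $B(f)\subseteq\mathbb R^n$ of a submodular function $f$. Suehiro et al. [19] studied online prediction over the set $\mathcal C$ of these points. In trial $t=1,\dots,T$, the player picks $c_t\in\mathcal C$, then sees $\ell_t\in[0,1]^n$ and pays $c_t\cdot\ell_t$. The regret is the total payment minus $L^*=\min_{c\in\mathcal C}\sum_t c\cdot\ell_t$.

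Their player needs two subroutines. *Projection* returns an updated point to $B(f)$, and *decomposition* turns a point of $B(f)$ into a random extreme point with that mean. Their main result [19, Theorems 4, 5 and 10] is that both take $O(n^2)$ time when $f(S)$ depends only on $|S|$. The proof treats the tasks separately:

- Euclidean projection uses an order-preservation lemma and explicit KKT multipliers.
- Entropic projection extends an argument of [20], and its proof is omitted.
- Decomposition uses a shift to a monotone function and three lemmas, the longest showing that a residual vector ends at zero.

In this paper we prove the three statements together (Section 4). The idea is to run the decomposition procedure on a point $z$ that need not lie in $B(f)$, viewing its coordinates as particles that stick together when they meet. The average speeds up to time 1 form the Euclidean projection of $z$. The average speeds up to arrival at the origin form the entropic projection. The decomposition is then correct because a point of $B(f)$ is its own projection. We also deduce the correctness of the projection algorithms stated in [19].

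For general $f$, Suehiro et al. announce the regret bounds $O(D_{euc}\sqrt{nT})$ and $O(\sqrt{L^*f([n])\ln n}+f([n])\ln n)$, with $O(n^6+n^5EO)$ time per trial. Here $D_{euc}$ is the Euclidean diameter of $B(f)$ and $EO$ is the cost of evaluating $f$. Section 3, which is independent of Section 4, proves both bounds with $O(n\log n+nEO)$ time per trial. It bypasses, and does not reprove, the results that [19] imports or derives for this case: the standard analysis of regularized follow the leader, and the two general subroutines obtained from the algorithms of Nagano [15] and Orlin [18].

We now compare our proofs with earlier work. For projection, the shortest route we know is the reduction to isotonic optimization [17, 13, 14], which Blondel et al. [4] prove by Fenchel duality. It relies in turn on the correctness of the pool-adjacent-violators algorithm [3]. Gupta et al. [8] combine first-order optimality with the greedy algorithm, as our Lemma 2 does. These methods cover more divergences than the two in [19], but they leave decomposition to a separate argument. Such arguments include the pairwise transfers of majorization theory [9] and the algorithms of [20, 10] for permutations and schedules. Our proof needs no dual problem, no isotonic solver and no separate argument for decomposition.

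The motion itself is known. Besides being the decomposition procedure of [19, 20], it is the level algorithm of preemptive scheduling [11] and the sticky particle system. Natile and Savaré [16] describe it by projection onto the monotone cone, and their result together with [17] also yields the formula in Theorem 2. The steps we have not found elsewhere are reading the entropic projection from the arrival times and deducing decomposition from projection.

Finally, the algorithm of Section 3 and its telescoping argument are due to Kalai and Vempala [12]. The use of the signs of off-diagonal derivatives comes from the analysis of the experts problem by Abernethy et al. [1]. Related refinements exist for $k$-sets [6], rankings [2] and matroid semi-bandits [5]. We observe that submodularity supplies the required signs for every base polyhedron.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. For $x\in\mathbb R^n$ and $S\subseteq[n]$, let $x(S)=\sum_{i\in S}x_i$, and let $x_S$ be the restriction of $x$ to $S$. Throughout, $f(\emptyset)=0$ and $f$ is *submodular*: the increment $f(S\cup\{i\})-f(S)$ does not increase as $S\subseteq[n]\setminus\{i\}$ grows. Its base polyhedron is
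$$B(f)=\{x\in\mathbb R^n : x(S)\le f(S)\text{ for all }S\subseteq[n],\ x([n])=f([n])\}.$$
A vector is *sorted* if its entries are nonincreasing. Its *blocks* are then the maximal intervals of indices on which it is constant. Arithmetic operations and random draws have unit cost.

### 2.1 Extreme points of the base polyhedron

Given $\theta\in\mathbb R^n$, list the indices by increasing $\theta_i$, breaking ties by index. Let $S_i$ be the set of indices listed before $i$, and put
$$v_i(\theta)=f(S_i\cup\{i\})-f(S_i).$$
Edmonds' greedy theorem [7] states that $v(\theta)$ minimizes $\theta\cdot x$ over $B(f)$, and that the vectors $v(\theta)$ are exactly the extreme points. This is the only cited result used in our proofs.

### 2.2 Bregman divergence

For a strictly convex $\Phi$, let $\Delta_\Phi(y,z)=\Phi(y)-\Phi(z)-\nabla\Phi(z)\cdot(y-z)$, which is positive unless $y=z$. The *projection* of $z$ is the minimizer of $\Delta_\Phi(\cdot,z)$ over the points of $B(f)$ in the domain of $\Phi$. Expanding the definition gives
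$$\Delta_\Phi(y,z)-\Delta_\Phi(x,z)=\Delta_\Phi(y,x)+(\nabla\Phi(z)-\nabla\Phi(x))\cdot(x-y).\tag{1}$$

The Euclidean distance corresponds to $\Phi(x)=\frac12\|x\|_2^2$, with gradient $x$. The unnormalized relative entropy corresponds to $\Phi(x)=\sum_i(x_i\ln x_i-x_i)$ on $\mathbb R^n_{\ge0}$, with gradient $(\ln x_i)_i$ at positive $x$.

## 3 Algorithm for general submodular functions

### 3.1 Main structure

Let $L_t=\ell_1+\dots+\ell_t$, with $L_0=0$.

> **Algorithm 1** (Follow the perturbed leader [12], with parameter $\eta>0$).
> For $t=1,\dots,T$:
>
> 1. Draw a fresh $Z\in\mathbb R^n$ whose entries are independent with density $\frac12e^{-|\zeta|}$.
> 2. Predict $c_t=v(\eta L_{t-1}-Z)$.

If $B(f)=\{0\}$ there is no regret, so we exclude this case. When $B(f)\subseteq\mathbb R^n_{\ge0}$, as the entropic bound of [19] also requires, set
$$\rho=\frac{\sum_i f(\{i\})}{f([n])}\in[1,n],\qquad F=f([n])(1+\ln\rho)\le f([n])(1+\ln n).$$

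**Theorem 1.** *Algorithm 1 takes $O(n\log n+nEO)$ time per trial.*

1. *With $\eta=1/\sqrt T$, its expected regret is at most $(1+\sqrt2)D_{euc}\sqrt{nT}$.*
2. *If $B(f)\subseteq\mathbb R^n_{\ge0}$, then with $\eta=\min\{1,\sqrt{F/L^*}\}$ its expected regret is at most $3\sqrt{L^*F}+3F$.*

As in [19], each bound holds for a suitably tuned $\eta$.

### 3.2 Regret bounds

Let $m(\theta)=\mathbf E\,v(\theta-Z)$, so that the mean prediction in trial $t$ is $m(\eta L_{t-1})$.

**Lemma 1.** *Let $\ell\in[0,1]^n$ and $h(s)=\ell\cdot m(\theta+s\ell)$. Then $h(0)\le h(\eta)+\eta D_{euc}\sqrt n$. If $B(f)\subseteq\mathbb R^n_{\ge0}$, then also $h(0)\le e^\eta h(\eta)$.*

*Proof.* We have $m(\theta)=2^{-n}\int v(y)e^{-\|\theta-y\|_1}dy$ with $v$ bounded. By dominated convergence, $m$ is continuously differentiable and
$$\partial_im_i(\theta)=-\mathbf E[\operatorname{sign}(Z_i)\,v_i(\theta-Z)].$$
For $j\ne i$, raising $\theta_j$ can only shrink $S_i$, so submodularity gives $\partial_jm_i\ge0$. Dropping these terms from $h'=\sum_{i,j}\ell_i\ell_j\partial_jm_i$ yields
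$$-h'(s)\le\mathbf E[W\cdot v(\theta+s\ell-Z)],\qquad W_i=\ell_i^2\operatorname{sign}(Z_i).$$
Since $\mathbf EW=0$, we may subtract a fixed point of $B(f)$ from $v$. As $\|W\|_2\le\sqrt n$, this gives $-h'\le D_{euc}\sqrt n$. If $v\ge0$, then $W\le\ell$ gives $-h'\le h$. Integrating over $[0,\eta]$ proves both claims. □

*Proof of Theorem 1.* A trial needs one sort and $n$ values of $f$. For the regret, fix $Z$, put $\theta_t=\eta L_t-Z$, and let $c^*$ attain $L^*$. The optimality of $v(\theta_{t-1})$ gives
$$\eta\,\ell_t\cdot v(\theta_t)\le\theta_t\cdot v(\theta_t)-\theta_{t-1}\cdot v(\theta_{t-1}).$$
Sum over $t$, use $\theta_T\cdot v(\theta_T)\le\theta_T\cdot c^*$, and take expectations:
$$\sum_t\ell_t\cdot m(\eta L_t)\le L^*+A/\eta,\qquad A=\mathbf E[Z\cdot(v(-Z)-c^*)]=\mathbf E[Z\cdot v(-Z)].\tag{2}$$
We combine (2) with Lemma 1 for $\theta=\eta L_{t-1}$ and $\ell=\ell_t$.

For the first bound, $\mathbf E\|Z\|_2^2=2n$ gives $A\le D_{euc}\sqrt{2n}$. The expected regret is therefore at most $D_{euc}\sqrt n\,(\sqrt2/\eta+\eta T)$.

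For the second bound, $0\le v_i\le f(\{i\})$ gives
$$Z\cdot v(-Z)\le f([n])\ln\rho+\sum_if(\{i\})\max\{Z_i-\ln\rho,0\}.$$
Each maximum has mean $1/(2\rho)$, so $A\le F$. Since $e^\eta\le1+2\eta$ for $0<\eta\le1$, the expected regret is at most
$$e^\eta(L^*+F/\eta)-L^*\le2\eta L^*+F/\eta+2F\le3\sqrt{L^*F}+3F.\qquad\square$$

## 4 Algorithm for cardinality-based submodular functions

Now let $f(S)=g(|S|)$ and $w_i=g(i)-g(i-1)$. By submodularity $w$ is sorted, and the extreme points of $B(f)$ are its rearrangements. Since $B(f)$ and both divergences are symmetric in the coordinates, we may sort the input $z$ first.

For $J\subseteq[n]$, let $P_J$ be the convex hull of the rearrangements of $w_J$. We recognize projections by the following test.

**Lemma 2.** *Let $u$ be sorted, and suppose that $x_J\in P_J$ for every block $J$ of $u$. Then $x\in B(f)$, and $x([i])=g(i)$ whenever $i$ ends a block. If moreover $u=\nabla\Phi(z)-\nabla\Phi(x)$, then $x$ is the unique projection of $z$.*

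*Proof.* Rearranging the blocks independently expresses $x$ as the mean of a random rearrangement of $w$, so $x\in B(f)$. Also $x(J)=w(J)$ for each block, which gives the stated equalities and $u\cdot x=u\cdot w$. Hence, for every $y\in B(f)$,
$$u\cdot(x-y)=u\cdot(w-y)=\sum_{i<n}(u_i-u_{i+1})\bigl(g(i)-y([i])\bigr)\ge0.$$
The last claim follows from (1). □

Place particle $i$ at $z_i$ and give it the signed speed $w_i$ in the negative direction. Particles at the same position move together at the mean of their original speeds. Algorithm 2 computes their positions $r(s)$ for all times $s\ge0$.

> **Algorithm 2** (Sticky motion).
> **Input:** a sorted $z\in\mathbb R^n$. **Output:** the piecewise linear path $r(\cdot)$.
>
> Start with $s=0$ and $r(0)=z$, and repeat the following *phase*.
>
> 1. For each block $J$ of $r(s)$ and each $i\in J$, set $q_i=w(J)/|J|$.
> 2. Set $\lambda=\min\left\{\dfrac{r_i(s)-r_{i+1}(s)}{q_i-q_{i+1}} : q_i>q_{i+1}\right\}$, where $\min\emptyset=\infty$.
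> 3. Set $r(s+\sigma)=r(s)-\sigma q$ for real $0\le\sigma\le\lambda$. Stop if $\lambda=\infty$, and otherwise increase $s$ by $\lambda$.

Each $q$ is sorted because $w$ is. We have $\lambda>0$ because $q_i>q_{i+1}$ occurs only between blocks. By the choice of $\lambda$, the vector $r(s)$ stays sorted and every finite phase ends with a merger of blocks. Blocks never split. So there are at most $n$ phases, each costing $O(n)$ time.

**Lemma 3.** *For $s>0$, let $\bar q(s)=(z-r(s))/s$ be the vector of average speeds. Then $\bar q(s)_J\in P_J$ for every block $J$ of $r(s)$.*

*Proof.* At each earlier time, $J$ is a union of blocks. The vector $q_J$ at that time is the mean of $w_J$ shuffled uniformly within those blocks, so it lies in $P_J$. By convexity, so does its time average $\bar q(s)_J$. □

### 4.1 Projection under Euclidean distance

**Theorem 2.** *(i) The Euclidean projection of $z$ onto $B(f)$ is $x=z-r(1)$. (ii) It can be computed in $O(n^2)$ time.*

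*Proof.* We have $x=\bar q(1)$ and $\nabla\Phi(z)-\nabla\Phi(x)=r(1)$. By Lemma 3, Lemma 2 applies with $u=r(1)$. The running time is that of Algorithm 2. □

### 4.2 Projection under unnormalized relative entropy

Here $z$ is positive. We assume $g(n)>0$, since otherwise $B(f)$ contains no positive vector.

**Theorem 3.** *(i) Each $r_i$ vanishes at exactly one time $\tau_i>0$, and the entropic projection of $z$ onto $B(f)$ is given by $x_i=z_i/\tau_i$. (ii) It can be computed in $O(n^2)$ time.*

*Proof.* The positions sum to $z([n])-s\,g(n)$, so the lowest particle, number $n$, reaches $0$. It first does so with positive speed. Its speed is the smallest of all and never decreases, being the mean of $w$ over a growing suffix. Thus all positions are positive before this moment, and afterwards they fall at rates bounded away from zero. Hence each $\tau_i$ exists and is unique. The vector $\tau$ is sorted because $r(s)$ always is.

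A block $J$ of $\tau$, with value $s$, equals $\{i:r_i(s)=0\}$ and so is a block of $r(s)$. By Lemma 3,
$$x_J=z_J/s=\bar q(s)_J\in P_J.$$
Lemma 2 now applies with $u_i=\ln z_i-\ln x_i=\ln\tau_i$. Each $\tau_i$ is found by scanning at most $n$ phases, which proves (ii). □

These two theorems also justify Algorithms 2 and 3 of [19]. Let $\circ$ denote addition in the Euclidean case and multiplication in the entropic case. Starting from $a=0$, those algorithms compute for each $i>a$ the number $C(i)$ satisfying
$$\sum_{a<j\le i}\bigl(z_j\circ C(i)\bigr)=g(i)-g(a).$$
They take the largest minimizer $b$ of $C$, output $z_j\circ C(b)$ for $a<j\le b$, and repeat with $a=b$ until $a=n$.

**Corollary 4.** *Both algorithms output the projection in $O(n^2)$ time.*

*Proof.* The projection is $x_j=z_j\circ\gamma_j$, where $\gamma_j=-r_j(1)$ or $\gamma_j=1/\tau_j$. In both cases $\gamma$ is constant on each block of $u$ and increases strictly between blocks. Suppose inductively that $a$ is $0$ or ends a block. For $i>a$, Lemma 2 gives
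$$\sum_{a<j\le i}(z_j\circ\gamma_{a+1})\le\sum_{a<j\le i}x_j\le g(i)-g(a),$$
so $C(i)\ge\gamma_{a+1}$. Both inequalities are equalities at the end of the next block, and the first is strict beyond it. Hence $b$ ends that block and $C(b)=\gamma_{a+1}$. There are at most $n$ rounds, each taking $O(n)$ time. □

### 4.3 Decomposition

Following [19], call a sorted $q\in B(f)$ *partially averaged* if $q([i])=g(i)$ whenever $q_i>q_{i+1}$. Stop Algorithm 2 at time 1. Let $q^1,\dots,q^K$ be the speed vectors used, and let $\lambda_1,\dots,\lambda_K>0$ be their durations, which sum to 1. This is Algorithm 4 of [19], with its stopping test read as "the remaining weight is zero".

**Theorem 5.** *Let $z\in B(f)$ be sorted. (i) We have $z=\sum_{t=1}^K\lambda_tq^t$, a convex combination of $K\le n$ partially averaged points. (ii) This combination, and a random extreme point with mean $z$, can be computed in $O(n^2)$ time.*

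*Proof.* Each $q^t$ is sorted, and it is partially averaged by Lemma 2 with $u$ the position vector at the start of its phase. By Theorem 2, $\sum_t\lambda_tq^t=z-r(1)$ is the projection of $z$, which is $z$ itself.

To sample, choose phase $t$ with probability $\lambda_t$ and shuffle $w$ uniformly within the blocks of that phase. The result is an extreme point with conditional mean $q^t$. Sampling adds $O(n)$ time to Algorithm 2. □

## 5 Conclusion

For cardinality-based functions, both projections and the decomposition follow from one fact: the average speeds in a block $J$ are a convex combination of rearrangements of $w_J$. For general submodular functions, the two regret bounds follow from the monotonicity of the greedy vertex. We leave open which other Bregman projections can be read from the same motion by a different stopping rule.
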